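# Forecasting the Risk of One-Pass Stochastic Gradient Descent over a Bounded Training Time by Iterated Cross-Validation

Claude

*Autonomous unpublished manuscript*

## Abstract

A linear combination of cross-validation (CV) criteria is known to correct the bias caused by training on $n-1$ observations instead of $n$. We show that such a combination can reach a training size $N$ that is polynomially larger than $n$. The learner is one-pass stochastic gradient descent with a learning rate of order $1/N$, in any dimension and without convexity. Besides moment conditions, we assume that the expected loss and the first two moments of the stochastic gradient are analytic in the parameter, with dimension-free bounds, near a set containing the iterates. An explicit combination of CV criteria then predicts the whole learning curve up to $N$ with error $O(\exp\{-c\log n/\log(2N/n)\})$. For large $n$ and $N/n$, no estimator improves this rate uniformly over the class, except for the constant $c$. Thus, for large $N$, a small fixed error $\varepsilon$ requires $N^{1-\Theta(1/\log(1/\varepsilon))}$ observations in the worst case. We verify the assumptions for three classes of neural networks with sub-Gaussian inputs of dimension $O(N)$.

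*AMS 2020 subject classifications*: Primary 62C20; Secondary 62L20, 68T07.

*Key words*: Analytic continuation, Bias correction, Cross-validation criterion, Learning curve, Minimax rate, Stochastic gradient descent.

## 1. Introduction

Let $y_1,y_2,\ldots$ be independent observations from an unknown distribution $P$. Starting from a given $\theta_0\in\mathbb R^q$, a learner updates its parameter by

$$\theta_m=\theta_{m-1}+\frac1N\,g(y_m|\theta_{m-1}),\qquad m=1,\ldots,N. \tag{1.1}$$

Stochastic gradient descent (SGD) for a discrepancy $\psi$, with learning rate $T/N$, is the case $g=-T\nabla\psi$. Any internal randomization is included in $y_m$. The fit is measured by a second discrepancy $\gamma$, and we put

$$\rho(\theta)=E[\gamma(y|\theta)],\qquad R_m=E[\rho(\theta_m)].$$

Only a pilot sample $y_1,\ldots,y_n$ is available, where $n\le N$. We wish to predict $\rho(\theta_N)$ or $R_N$.

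Cross-validation estimates $R_m$ without bias for $m<n$. For M-estimators whose risk has an asymptotic expansion, Yanagihara and Fujisawa (2008) combined $k$ CV criteria to reach $m=n$ with bias $O(n^{-2k})$. Their coefficients are non-random, and their method needs neither derivatives nor cumulants. They left the choice of $k$ open. We ask how far beyond $n$ a combination of this kind can reach, and how many terms it should have.

The difficult case is that in which $N$ is comparable to the dimension of the data and $n/N\to0$. The pilot run then hardly changes the risk, while the full run may change it by a constant. The gradient noise also contributes at constant order. Deterministic limits of SGD in this regime were obtained by Saad and Solla (1995), Ben Arous, Gheissari and Jagannath (2024) and Collins-Woodfin *et al.* (2024). These limits use Gaussian structure or a closed finite system of summary statistics, and evaluating them requires knowledge of $P$. In practice, learning curves are usually extrapolated by fitting a parametric shape (Viering & Loog, 2023).

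The closest statistical result is that of Kong and Valiant (2018). They considered a $p$-dimensional linear model whose covariates are a well-conditioned linear transform of independent variables. They showed that its noise variance can be estimated within $\varepsilon$ from about $p^{1-1/\log(1/\varepsilon)}$ observations, and proved a corresponding lower bound. They also treated the Gaussian logistic model and misspecified linear regression with isotropic covariates. They posed general models and losses as an open direction. Earlier, Good and Toulmin (1956) extrapolated the number of observed species, a problem whose horizon is of order $n\log n$ (Orlitsky, Suresh & Wu, 2016). The recent preprint *How Much Is Left to Learn?* (2027) studies the stability of analytic continuation of the population ridge curve.

We obtain an exponent of the Kong–Valiant form for nonlinear, non-convex training, under the assumption in Section 2.1. The main step is to show that the learning curve is within $O_p(N^{-1/2})$ of an analytic function, uniformly in the dimension. No limiting equation has to be identified.

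Section 2 defines the criterion and gives upper and lower bounds. Section 3 applies them to neural networks and convex losses. Section 4 discusses their scope. All proofs are in the Appendix.

## 2. Higher-Order Extrapolation of CV

### 2.1. Preliminary

A prime denotes transposition without conjugation. We write $\|\cdot\|$ for the Euclidean norm on $\mathbb C^q$, and $\|\cdot\|_{\rm op}$ and $\|\cdot\|_1$ for the operator and nuclear norms. Put

$$b(\theta)=E[g(y|\theta)],\qquad S(\theta)=E[g(y|\theta)g(y|\theta)'].$$

For a Borel set $\Theta\subset\mathbb R^q$ containing $\theta_0$, let

$$U_r=\{\zeta\in\mathbb C^q:\ \|\zeta-\theta\|<r\text{ for some }\theta\in\Theta\}.$$

**Assumption.** There is a constant $K\ge1$ with the following properties.

**(A1)** The functions $\rho,b,S$ extend from $\Theta$ to holomorphic functions on $U_{1/K}$, where

$$|\rho|\le K,\qquad \|b\|\le K,\qquad \|S\|_{\rm op}\le K,\qquad \|S\|_1\le KN.$$

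**(A2)** For every $\theta\in\Theta$, we have $E[\gamma(y|\theta)^2]\le K$ and $E\|g(y|\theta)\|^4\le KN^2$.

Thus the gradient may have length of order $\sqrt N$, although its component in each fixed direction is of order one. There is no restriction on $q$. Unless stated otherwise, $c$ and $C$ denote positive constants that depend only on $K$. We also fix

$$A=33K^3,\qquad B=4A,\qquad c_0=\frac{e^{-B}}{4B},\qquad C_1=\frac{4e}{c_0}.$$

The CV criterion with training size $m<n$ is

$$\mathrm{CV}(m)=\frac1{n-m}\sum_{i=m+1}^n\gamma(y_i|\theta_m). \tag{2.1}$$

Its average over all orderings of the pilot sample is the leave-$(n-m)$-out criterion. One ordering will be enough.

### 2.2. Basic Concept of Extrapolation

A second-order expansion of (1.1) leads to the operator

$$\mathcal LF=b'\nabla F+\frac1{2N}\operatorname{tr}(S\nabla^2F), \tag{2.2}$$

and formally

$$R_m\approx\sum_{j\ge0}\frac{(m/N)^j}{j!}\,\mathcal L^j\rho(\theta_0). \tag{2.3}$$

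The pilot sample shows this curve on an interval of length about $n/N$, with noise of order $n^{-1/2}$. By taking differences, we can estimate its $k$th coefficient with error of order $(N/n)^kn^{-1/2}$. For fixed $k$, this can be small even when $N/n$ is a positive power of $n$.

The difficulty is that the coefficients need not determine the curve. Take $q=1$, $b=0$, $S=N$, $\theta_0=0$ and $\rho(\theta)=1/(1+\theta^2)$. Then $|\mathcal L^j\rho(0)|=(2j)!/2^j$, so (2.3) diverges. This is Kovalevskaya's example for the heat equation. In (A1), it violates only the bound on $\|S\|_{\rm op}$.

That bound forces the noise to be spread over many directions. At distance $\delta$ from the boundary of a complex ball, a second derivative of a bounded holomorphic function can be of order $\delta^{-2}$. On the orthogonal complement of the radial direction, however, it is only of order $\delta^{-1}$ (see Rudin, 1980, Section 6.4). Nearly all of the noise lies in that complement. Consequently, $\mathcal L$ obeys the estimate of a first-order operator, although its second-order term is not negligible.

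Let $\mathcal D=\{t\in\mathbb C:\operatorname{dist}(t,[0,1])<2/B\}$. The following theorem is proved in Appendix A.1.

**Theorem 2.1.** *Suppose that (A1) and (A2) hold. There is a random variable $Z\ge0$, with $EZ\le CN^{-1/2}$, for which the following is true. On the event that $\theta_0,\ldots,\theta_N\in\Theta$, there is a holomorphic function $f$ on $\mathcal D$ such that*

$$\sup_{\mathcal D}|f|\le C(1+Z),\qquad \max_{0\le m\le N}|\rho(\theta_m)-f(m/N)|\le CZ.$$

The domain $\mathcal D$ contains a full disc around the origin. This is why a very short initial part of the curve is informative.

### 2.3. General Formula

Put $\omega(t)=1-e^{-Bt}$. For an integer $1\le k\le c_0n$, let $h=\lfloor c_0n/k\rfloor$ and $\omega_j=\omega(jh/N)$.

**Definition.** The $k$th forecasting CV criterion for the training size $M\le N$ is

$$\mathrm{FCV}_k(M)=\sum_{j=0}^kw_{k,j}(M)\,\mathrm{CV}(jh),\qquad
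w_{k,j}(M)=\prod_{\substack{0\le i\le k\\ i\ne j}}\frac{\omega(M/N)-\omega_i}{\omega_j-\omega_i}. \tag{2.4}$$

We set $\mathrm{FCV}_0(M)=\mathrm{CV}(0)$.

The criterion needs one training run and $k+1$ validation averages. Its coefficients do not depend on the data.

A *target run* $\theta_0^*,\ldots,\theta_N^*$ is any run of (1.1) with the same $\theta_0$ and $P$. It may continue the pilot run or be independent of it. Let $\mathcal E$ be the event that both the pilot run and the target run stay in $\Theta$. The proof of the next theorem is in Appendix A.2.

**Theorem 2.2.** *Suppose that (A1) and (A2) hold and that $2\le n\le N$. For $0\le k\le c_0n$,*

$$E\Big[1_{\mathcal E}\max_{M\le N}|\mathrm{FCV}_k(M)-\rho(\theta_M^*)|\Big]
\le Ce^{-ck}+\frac C{\sqrt n}\Big(\frac{C_1N}n\Big)^k. \tag{2.5}$$

*In particular, for*

$$k=\Big\lfloor\frac{\log n}{4\log(C_1N/n)}\Big\rfloor, \tag{2.6}$$

*the left-hand side of (2.5) is at most*

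$$C\exp\Big\{-c\,\frac{\log n}{\log(2N/n)}\Big\}. \tag{2.7}$$

*If $\Theta=\mathbb R^q$, the same bounds hold with $R_M$ in place of $\rho(\theta_M^*)$. These bounds for $R_M$ remain valid when (2.1) is replaced by the leave-$(n-m)$-out criterion.*

If $n=\lceil N^{1-\delta}\rceil$, then (2.7) tends to $Ce^{-c(1-\delta)/\delta}$. Hence, for fixed $\varepsilon\le1/2$ and large $N$, a pilot sample of size $N^{1-c/\log(1/\varepsilon)}$ gives error at most $\varepsilon$.

### 2.4. Optimality of the Rate

An estimator could use the whole pilot sample instead of a few CV criteria. In the worst case, this changes only the constant in the exponent. Consider $y=(x,z)\in\mathbb R^N\times\{-1,1\}$ and

$$\theta_0=0,\qquad g(y|\theta)=zx,\qquad \gamma(y|\theta)=\Phi(-zx'\theta), \tag{2.8}$$

where $\Phi$ is the standard normal distribution function. This is the Hebbian classifier, evaluated by a smoothed classification error. The following theorem is proved in Appendix A.3.

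**Theorem 2.3.** *There are absolute constants $K_0,C_0,n_0,c>0$ with the following property. For $n\ge n_0$ and $N\ge C_0n$, there is a family $\mathcal P$ of distributions under which (2.8) satisfies (A1) and (A2), with $K=K_0$ and $\Theta=\mathbb R^N$, and*

$$\inf_{\hat R}\sup_{P\in\mathcal P}E|\hat R-R_N|
\ge c\exp\Big\{-48\,\frac{\log n}{\log(N/n)}\Big\}.$$

*The infimum is over all estimators based on $n$ observations.*

For fixed $K\ge K_0$ and $\Theta=\mathbb R^q$, the two theorems determine the horizon. As $n\to\infty$ with $N\ge n$, uniformly consistent estimation of $R_N$ over this class is possible **if and only if $\log N/\log n\to1$**.

## 3. Examples

Let $y=(x,z)\in\mathbb R^p\times\mathbb R$ and $\theta=(W,a)$. Here $W$ is the $r\times p$ first-layer matrix of a network, and the vector $a$ collects all other parameters. With $u=(Wx,a)$, suppose that

$$g(y|\theta)=-\big(G_1(u,z)x',\,G_2(u,z)\big),\qquad \gamma(y|\theta)=\Gamma(u,z), \tag{3.1}$$

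for measurable $G=(G_1,G_2)$ and $\Gamma$. For SGD, $G$ is $T$ times the gradient of the training loss in $u$, possibly clipped. We assume that, for some $L\ge2$ and all real unit vectors $v$,

$$p\le LN,\qquad E\exp\{(v'x)^2/L^2\}\le2,\qquad E\exp(z^2/L^2)\le2. \tag{3.2}$$

The coordinates of $x$ may be dependent, and the network may be misspecified. We consider three cases.

**Case 1 (noise injection).** We have $\|G\|\le L$ and $|\Gamma|\le L$. In both training and evaluation, $u$ is replaced by $u+\sigma\xi$, where $\sigma>0$ and $\xi$ is a fresh standard normal vector. We take $\Theta=\mathbb R^q$. The width, depth and activation are arbitrary, and the 0–1 loss is allowed.

**Case 2 (entire activations).** The functions $G$ and $\Gamma$ are entire in $u$, and

$$\|G\|+|\Gamma|\le L(1+|z|+\|u\|)^L\exp(L\|\operatorname{Im}u\|^2).$$

We take $\Theta=\{\|\theta\|\le L\}$. This covers ordinary SGD with squared loss for two-layer networks of fixed width with erf, GELU or polynomial activation.

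**Case 3 (inputs with a Gaussian component).** We have $x=x_0+\sigma\epsilon$, where $\sigma>0$ and $\epsilon\sim N(0,I_p)$ is independent of $(x_0,z)$. The functions $G$ and $\Gamma$ are entire in $a$, and $\|G\|+|\Gamma|\le L(1+|z|+\|u\|)^L$ for real $Wx$ and complex $a$. We assume $r\le L$ and take

$$\Theta=\{\|\theta\|\le L,\ WW'\ge I_r/L\}.$$

This covers ordinary SGD with squared loss for two-layer ReLU networks of fixed width.

**Theorem 3.1.** *Under (3.1) and (3.2), conditions (A1) and (A2) hold in each of Cases 1–3, with $K$ depending only on $L$ and, where present, $\sigma$. Hence Theorem 2.2 applies.*

Smoothing can also be used in the pilot run alone. It then gives a polynomial saving for targets that involve no analyticity, with an unspecified exponent.

**Corollary 3.1.**

(i) *Assume (3.1) and (3.2). Let $G$ and $\Gamma$ be bounded by $L$ and $L$-Lipschitz in $u$, and let $\dim u\le L$. For every $\varepsilon>0$ there is $\delta=\delta(L,\varepsilon)>0$ such that, for all large $N$, $R_N$ can be estimated with mean absolute error at most $\varepsilon$ from $\lceil N^{1-\delta}\rceil$ observations.*

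(ii) *Let $x$ satisfy the sub-Gaussian condition in (3.2). Let $\psi(\cdot,z)$ be convex and 1-Lipschitz, with $|\psi(0,z)|\le1$. For all $\lambda,\varepsilon>0$ there is $\delta=\delta(L,\lambda,\varepsilon)>0$ such that, for all large $p$,*

$$\min_\theta\Big\{E\psi(x'\theta,z)+\frac\lambda2\|\theta\|^2\Big\}$$

*can be estimated within $\varepsilon$, with probability at least $1-\varepsilon$, from $\lceil p^{1-\delta}\rceil$ observations.*

Part (ii) includes the hinge and logistic losses with arbitrary binary labels and unknown covariance. It addresses the question of Kong and Valiant (2018) about general losses, for penalized risks and sub-Gaussian covariates. The proofs for this section are in Appendix A.4.

## 4. Conclusion and Discussion

Under (A1) and (A2), a fixed linear combination of CV criteria predicts, to any fixed accuracy, the result of training on polynomially more data than it uses. The choice (2.6) of its order is minimax optimal up to the constant in the exponent. Convexity and a correctly specified model are not needed.

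The result has several limits.

- It concerns one-pass learners over a bounded training time. It does not cover repeated passes or the M-estimators of Yanagihara and Fujisawa (2008), and it does not settle the choice of $k$ for their criterion.
- In Cases 2 and 3, the guarantee holds on the event that the iterates stay in $\Theta$.
- The lower bound is a worst case. Particular learners may be easier to forecast.
- The coefficients need an upper bound on $K$, and our exponent $c$ is exponentially small in $K^3$. We make no claim about numerical performance at moderate sample sizes.

## Appendix

### A.1. Proof of Theorem 2.1

Put $F_j=\mathcal L^j\rho$, which is holomorphic on $U_{1/K}$. The first lemma uses the shrinking domains of Ovsyannikov (1965).

**Lemma A.1.** *For $0\le j\le N$, we have $|F_j|\le KA^jj!$ on $U_{1/(2K)}$.*

**Proof.** Suppose that $1/(2K)\le r-\delta<r\le1/K$, and that $F$ is holomorphic on $U_r$ with $|F|\le1$. Fix $\zeta\in U_{r-\delta}$, and choose $\theta\in\Theta$ with $\|\zeta-\theta\|<r-\delta$. Write $H=\nabla^2F(\zeta)$.

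For a complex symmetric matrix $H$, polarization and the parallelogram law give $\|H\|_{\rm op}=\sup_{\|v\|=1}|v'Hv|$. Cauchy's inequality on discs of radius $\delta$ therefore gives

$$\|\nabla F(\zeta)\|\le1/\delta,\qquad \|H\|_{\rm op}\le2/\delta^2.$$

Let $\Pi$ be the orthogonal projection onto the Hermitian orthogonal complement of $\zeta-\theta$. If $v$ is a unit vector in its range and $|\lambda|^2\le\delta/K$, then

$$\|\zeta+\lambda v-\theta\|^2<(r-\delta)^2+\delta/K\le r^2.$$

Cauchy's inequality on these discs gives $\|\Pi'H\Pi\|_{\rm op}\le2K/\delta$. The remainder

$$H-\Pi'H\Pi=(I-\Pi)'H+\Pi'H(I-\Pi)$$

is a sum of two matrices of rank at most one, so its nuclear norm is at most $4/\delta^2$. Hence

$$|\operatorname{tr}(SH)|\le\frac{2K}\delta\|S\|_1+\frac4{\delta^2}\|S\|_{\rm op},$$

and (A1) yields

$$|\mathcal LF(\zeta)|\le\frac{K+K^2}\delta+\frac{2K}{N\delta^2}. \tag{A.1}$$

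For $1\le j\le N$, take $\delta=1/(2Kj)$. The right-hand side of (A.1) is then at most $12K^3j$. Applying (A.1) $j$ times, starting from $r=1/K$, gives $|F_j|\le K(12K^3j)^j$. Finally, $j^j\le e^jj!$ and $12e<33$. □

Let $\tau$ be the first index with $\theta_\tau\notin\Theta$, and set $\tau=\infty$ if there is none. The next lemma is the usual martingale decomposition of SGD, as in Ben Arous *et al.* (2024).

**Lemma A.2.** *If $F$ is holomorphic on $U_{1/(2K)}$ and $|F|\le1$, then*

$$E\max_{m\le N,\ m<\tau}\Big|F(\theta_m)-F(\theta_0)-\frac1N\sum_{i<m}\mathcal LF(\theta_i)\Big|\le CN^{-1/2}.$$

**Proof.** On $\Theta$, the gradient and Hessian of $F$ have norm at most $C$. If $\theta$ and $\theta+\Delta$ belong to $\Theta$, then

$$\Big|F(\theta+\Delta)-F(\theta)-\Delta'\nabla F(\theta)-\tfrac12\Delta'\nabla^2F(\theta)\Delta\Big|\le C\|\Delta\|^3. \tag{A.2}$$

For $\|\Delta\|\le1/(4K)$, this follows from Cauchy's bounds on the Taylor coefficients. For larger $\Delta$, each of the four terms is at most $C\|\Delta\|^3$.

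Put $\Delta_i=\theta_{i+1}-\theta_i$. For $i<\tau$, define

$$Q_i=\Delta_i'\nabla F(\theta_i)+\tfrac12\Delta_i'\nabla^2F(\theta_i)\Delta_i,$$

and put $Q_i=0$ otherwise. Given the past, on $\{i<\tau\}$, the mean of $Q_i$ is $\mathcal LF(\theta_i)/N$. Its second absolute moment is at most

$$C\big(N^{-2}\|S(\theta_i)\|_{\rm op}+N^{-4}KN^2\big)\le CN^{-2}.$$

By Doob's inequality, the centered partial sums of the $Q_i$ have expected maximum modulus at most $CN^{-1/2}$. By (A2), the remainders in (A.2) contribute at most

$$C\sum_{i<N}E[1_{\{i<\tau\}}\|\Delta_i\|^3]\le CN\cdot N^{-3}(KN^2)^{3/4}\le CN^{-1/2}.\qquad□$$

For $0\le j<N$ and $m<\tau$, define $e_j(m)$ by

$$F_j(\theta_m)=F_j(\theta_0)+\frac1N\sum_{i<m}F_{j+1}(\theta_i)+e_j(m), \tag{A.3}$$

and put

$$\varepsilon_j=\max_{m\le N,\ m<\tau}\frac{|e_j(m)|}{KA^jj!},\qquad
Z=N^{-1/2}+\sum_{j<N}(j+1)2^{-j}\varepsilon_j.$$

The two lemmas give $E\varepsilon_j\le CN^{-1/2}$ for every $j$. Hence $EZ\le CN^{-1/2}$.

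**Proof of Theorem 2.1.** We construct an almost holomorphic extension and then correct it (compare Dyn'kin, 1993). Assume that $\tau>N$. For $s\in[0,1]$ and $j<N$, put

$$H_j(s)=F_j(\theta_0)+\int_0^sF_{j+1}(\theta_{\lfloor Nu\rfloor})\,du.$$

By (A.3) and Lemma A.1,

$$|H_j(s)-F_j(\theta_{\lfloor Ns\rfloor})|\le KA^jj!\,\{\varepsilon_j+A(j+1)/N\}. \tag{A.4}$$

For $t\in\mathcal D$, let $s$ be the nearest point of $[0,1]$, and define

$$H(t)=\sum_{j<N}H_j(s)\frac{(t-s)^j}{j!}.$$

The function $H$ is Lipschitz. Since $|t-s|<1/(2A)$, Lemma A.1 and (A.4) give

$$|H|\le C(1+Z),\qquad |H(m/N)-\rho(\theta_m)|\le CZ.$$

On each of the regions $\operatorname{Re}t<0$ and $\operatorname{Re}t>1$, it is a polynomial in $t$. For almost every $t=s+iv$ with $0<s<1$,

$$2\bar\partial H(t)=\sum_{j=1}^{N-1}\{F_j(\theta_{\lfloor Ns\rfloor})-H_j(s)\}\frac{(iv)^{j-1}}{(j-1)!}
+F_N(\theta_{\lfloor Ns\rfloor})\frac{(iv)^{N-1}}{(N-1)!}.$$

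It follows that

$$|\bar\partial H|\le KA\sum_{j=1}^{N-1}j2^{-j}\{\varepsilon_j+A(j+1)/N\}+KAN2^{-N}\le CZ.$$

Now put

$$f(t)=H(t)-\frac1\pi\int_{\mathcal D}\frac{\bar\partial H(w)}{t-w}\,d^2w.$$

The integral is continuous in $t$ and has modulus at most $CZ$. Since $1/(\pi t)$ is a fundamental solution of $\bar\partial$, we have $\bar\partial f=0$ in the sense of distributions. Thus $f$ is holomorphic and satisfies both bounds. □

### A.2. Proof of Theorem 2.2

We first show that the early part of a run is almost deterministic.

**Lemma A.3.** *If $m\le N/(2A)$ and $m<\tau$, then*

$$\Big|\rho(\theta_m)-\sum_{j=0}^m\binom mjN^{-j}F_j(\theta_0)\Big|\le KZ.$$

**Proof.** Substitute (A.3) into itself, starting from $j=0$. There are $\binom mj$ chains $m>i_1>\cdots>i_j\ge0$, so the substitution terminates and produces the displayed sum. The errors contribute at most

$$\sum_{j\le m}\binom mjN^{-j}KA^jj!\,\varepsilon_j\le K\sum_{j\le m}2^{-j}\varepsilon_j\le KZ.\qquad□$$

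The remaining argument is the standard balance between approximation and noise in analytic continuation (see Demanet & Townsend, 2019; Trefethen, 2020).

**Proof of Theorem 2.2.** Apply Theorem 2.1 to the target run, obtaining $f$ and $Z^*$. We bound the error at the nodes, the coefficients and the interpolation error in turn.

Let $m\le c_0n$. Conditioning on $\theta_m$ and using (A2), we have

$$E[1_{\{\theta_m\in\Theta\}}|\mathrm{CV}(m)-\rho(\theta_m)|]\le\sqrt{2K/n}.$$

Apply Lemma A.3 to both runs, extending the pilot run to length $N$ for this purpose. Together with Theorem 2.1, it gives

$$E[1_{\mathcal E}|\mathrm{CV}(m)-f(m/N)|]\le Cn^{-1/2}. \tag{A.5}$$

Put $\kappa=e^{-B}$. The nodes satisfy $0\le\omega_j\le Bc_0=\kappa/4$. For $k\ge1$, consecutive nodes are at least $Be^{-Bc_0}h/N\ge h/N$ apart, and $h\ge c_0n/(2k)$. Therefore

$$\sum_{j=0}^k\max_{M\le N}|w_{k,j}(M)|
\le\sum_{j=0}^k\frac{(N/h)^k}{j!(k-j)!}
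=\frac{(2N/h)^k}{k!}\le\Big(\frac{C_1N}n\Big)^k. \tag{A.6}$$

The final bound also holds for $k=0$.

Next, let $t(\lambda)=-B^{-1}\log(1-\lambda)$ be the inverse of $\omega$. For $|\lambda|\le1-\kappa/2$,

$$-\frac{\log2}B\le\operatorname{Re}t(\lambda)\le1+\frac{\log2}B,\qquad
|\operatorname{Im}t(\lambda)|\le\frac\pi{2B}.$$

Since $(\log2)^2+\pi^2/4<4$, this disc is mapped into $\mathcal D$. Put $\omega_*=\omega(M/N)\in[0,1-\kappa]$. Hermite's interpolation formula gives

$$f(M/N)-\sum_jw_{k,j}(M)f(jh/N)
=\frac1{2\pi i}\oint_{|\lambda|=1-\kappa/2}\frac{f(t(\lambda))}{\lambda-\omega_*}
\prod_{j=0}^k\frac{\omega_*-\omega_j}{\lambda-\omega_j}\,d\lambda.$$

Uniformly in $M$, its modulus is at most

$$\frac2\kappa\Big(\frac{1-\kappa}{1-3\kappa/4}\Big)^{k+1}\sup_{\mathcal D}|f|\le C(1+Z^*)e^{-ck}. \tag{A.7}$$

Combining (A.5)–(A.7) with $|f(M/N)-\rho(\theta_M^*)|\le CZ^*$ proves (2.5).

The choice (2.6) is admissible because $n\ge C_1^{4k}$. It makes the second term of (2.5) at most $Cn^{-1/4}$. Since $\log(C_1N/n)\le C\log(2N/n)$, both terms are bounded by (2.7).

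If $\Theta=\mathbb R^q$, take an independent target run and apply Jensen's inequality conditionally on the pilot sample. This gives the assertion for $R_M$. Averaging over orderings preserves that bound by convexity. □

### A.3. Proof of Theorem 2.3

We use moment matching (see Wu & Yang, 2019) along a hidden direction (see Diakonikolas, Kane & Stewart, 2017). All constants in this subsection are absolute.

Let $\phi$ and $\phi_{1/2}$ be the densities of $N(0,1)$ and $N(0,1/2)$. For an odd integer $d\ge3$, put

$$\Delta(\xi)=\frac{\phi_{1/2}^{(d)}(\xi)}{4\sqrt{2^dd!}}.$$

Cramér's inequality (Abramowitz & Stegun, 1964, 22.14.17) states that

$$|(e^{-\xi^2})^{(d)}|\le1.09\sqrt{2^dd!}\,e^{-\xi^2/2}.$$

Thus $|\Delta|\le\phi/2$. Integration by parts shows that $\int\xi^l\Delta(\xi)\,d\xi=0$ for $0\le l<d$. With $\delta_4$ the point mass at 4, the measures

$$\pi_\pm(d\xi)=\tfrac12\delta_4(d\xi)+\{\tfrac12\phi(\xi)\pm\Delta(\xi)\}\,d\xi$$

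are therefore probability measures with mean 2 and $E e^{\xi^2/4}\le C$.

Let $P_{v,\pm}$ be the law of $(x,z)$, where

$$x=z(\xi v/2+\epsilon).$$

Here $z$ is a fair sign, $\xi\sim\pi_\pm$ and $\epsilon\sim N(0,I_N)$, all independently. We take $\mathcal P=\{P_{v,\pm}:\|v\|^2\le2\}$.

On this family, $x$ is uniformly sub-Gaussian, $b=v$ and $S=I_N+E[\xi^2/4]vv'$. Also, $|\Phi(u)|\le e^{(\operatorname{Im}u)^2/2}$ for complex $u$. Hence (A1) and (A2) hold with $\Theta=\mathbb R^N$ and an absolute $K_0$.

**Lemma A.4.** *Put $r_\pm=\int\Phi(-\xi/\sqrt{12})\,\pi_\pm(d\xi)$. Under $P_{v,\pm}\in\mathcal P$,*

$$|R_N-r_\pm|\le C\big(N^{-1/2}+|\|v\|^2-1|\big).$$

*Moreover, $|r_+-r_-|\ge e^{-3d}$.*

**Proof.** Integration over $\epsilon$ gives

$$\rho(\theta)=\int\Phi\Big(-\frac{\xi v'\theta}{2\sqrt{1+\|\theta\|^2}}\Big)\pi_\pm(d\xi).$$

Thus $|\rho(\theta)-r_\pm|\le C(|v'\theta-1|+|\|\theta\|^2-2|)$. Now $\theta_N=\bar\xi v/2+N^{-1/2}\tilde\epsilon$, where $\bar\xi$ is a mean of $N$ draws and $\tilde\epsilon\sim N(0,I_N)$. Taking expectations proves the first assertion.

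For the second, differentiate

$$\int\Phi(-\xi/\sqrt{12})\,\phi_{1/2}(\xi+u)\,d\xi=\Phi(u/\sqrt{25/2})$$

$d$ times at $u=0$. Since $\sqrt{d!}\le d\,(d-2)!!$, we obtain

$$|r_+-r_-|=\frac{5^{-d}(d-2)!!}{2\sqrt{2\pi\,d!}}\ge\frac{5^{-d}}{2\sqrt{2\pi}\,d}\ge e^{-3d}.\qquad□$$

**Lemma A.5.** *Let $v\sim N(0,I_N/N)$, and let $Q_\pm=E_v[P_{v,\pm}^{\otimes n}]$. If $d\le n\le N$, their total variation distance satisfies*

$$\mathrm{TV}(Q_+,Q_-)\le n\{e^{-cN}+(Cn/N)^{d/4}\}.$$

**Proof.** The signs are independent of $v$ and of the vectors $z_ix_i$, so it suffices to consider these vectors. Change the law of the $\xi_i$ from $\pi_+$ to $\pi_-$, one index at a time. At step $i$, reveal all $\xi_j$ with $j\ne i$. This cannot decrease the distance.

Let $v$ and $\tilde v$ be conditionally independent draws from the posterior given $(\xi_j,z_jx_j)_{j\ne i}$. Put $s=\sum_{j\ne i}\xi_j^2/4$. The posterior covariance is $I_N/(N+s)$. Conditionally on the $\xi_j$ alone, the two draws are therefore jointly normal, with marginals $N(0,I_N/N)$ and correlation $\alpha=s/(N+s)$.

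Write $\tilde v=\alpha v+\sqrt{1-\alpha^2}\,v_1$, where $v_1$ is an independent copy of $v$. The bound $Ee^s\le C^n$ implies $(Es^d)^{1/d}\le C(n+d)$. Hence

$$\big(E[|v'\tilde v|^d1_{\{\|v\|^2\le2\}}]\big)^{1/d}
\le C\Big(\frac nN+\sqrt{\frac dN}\Big)\le C\sqrt{\frac nN}. \tag{A.8}$$

Define

$$J(u)=\iint e^{u\xi\tilde\xi/4}\Delta(\xi)\Delta(\tilde\xi)\,d\xi\,d\tilde\xi.$$

For complex $|u|\le3$, its modulus is at most $(\frac12\int e^{3\xi^2/8}\phi(\xi)\,d\xi)^2=1$. It vanishes to order at least $d$ at zero. By Schwarz's lemma, $|J(u)|\le|u|^d$ on this disc.

Consider the difference between the two conditional densities of $z_ix_i$. The part arising from $\|v\|^2>2$ contributes at most $\Pr(\|v\|^2>2)\le e^{-cN}$ to the average distance.

Divide the remaining part by the $N(0,I_N)$ density. The likelihood ratios for two normal means $\mu$ and $\tilde\mu$ have inner product $e^{\mu'\tilde\mu}$ in $L^2(N(0,I_N))$. Thus the squared norm of this part is the posterior mean of

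$$4J(v'\tilde v)\,1_{\{\|v\|^2\le2,\ \|\tilde v\|^2\le2\}}.$$

By the Cauchy–Schwarz inequality and (A.8), it contributes at most $(Cn/N)^{d/4}$. Summing over the $n$ steps completes the proof. □

**Proof of Theorem 2.3.** Let $d$ be the smallest odd integer not less than $\max\{3,16\log n/\log(N/n)\}$. For sufficiently large $C_0$ and $n_0$, we have $d\le n$ and $Cn/N\le(n/N)^{1/2}$. Lemma A.5 then gives

$$\mathrm{TV}(Q_+,Q_-)\le ne^{-cN}+1/n\le1/10.$$

By Lemma A.4, the gap $\beta=|r_+-r_-|$ satisfies

$$\beta\ge e^{-9}\exp\{-48\log n/\log(N/n)\}\ge e^{-9}n^{-1/4},$$

provided that $C_0\ge e^{192}$.

Under the prior, $\operatorname{Var}(\|v\|^2)=2/N$. After increasing $n_0$, with prior probability at least $0.99$ we have both $\|v\|^2\le2$ and $|R_N-r_\pm|\le\beta/4$.

Given $\hat R$, guess the sign by choosing the nearer of $r_+$ and $r_-$. Under one of $Q_\pm$, this test errs with probability at least $0.45$. Therefore $|\hat R-R_N|\ge\beta/4$ has probability at least $0.44$ under some member of $\mathcal P$. The theorem follows. □

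### A.4. Proofs of Theorem 3.1 and Corollary 3.1

**Lemma A.6.** *Suppose that, for each $\theta\in\Theta$, there are random holomorphic functions $\Lambda,\tilde g,\tilde\gamma$ on $\{\|\zeta-\theta\|<s\}$ with the following properties.*

(a) *At real $\zeta$, $\Lambda$ is a probability density with respect to the underlying probability measure. Under this density, $(\tilde g,\tilde\gamma)$ has the law of $(g(y|\zeta),\gamma(y|\zeta))$.*

(b) *For every $\zeta$ and every complex unit vector $v$, the quantities $E|\Lambda|^2$, $E|\tilde\gamma|^4$, $E|v'\tilde g|^4$ and $N^{-4}E\|\tilde g\|^8$ are at most $C_2$.*

*Then (A1) and (A2) hold, with $K$ depending only on $s$ and $C_2$.*

**Proof.** Use the extensions $E[\Lambda\tilde\gamma]$, $E[\Lambda\tilde g]$ and $E[\Lambda\tilde g\tilde g']$. All required bounds follow from Hölder's inequality and $\|\tilde g\tilde g'\|_1=\|\tilde g\|^2$.

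By the mean-value inequality, the integrands have integrable suprema on compact subsets. The expectations are therefore holomorphic. A nonempty intersection of two balls with real centers is convex and contains a real open set. The extensions agree on that set by (a), and hence on the whole intersection. □

**Proof of Theorem 3.1.** Constants now depend on $L$ and $\sigma$. Define the linear map $X$ by $X\theta=(Wx,a)$, so that $g=-X'G$.

For a unit vector $v$, the singular value decomposition expresses $\|Xv\|^2$ as a convex combination of 1 and squares of real unit projections of $x$. For complex $v$, apply it to the real and imaginary parts. Jensen's inequality and (3.2) give

$$E\exp(\|Xv\|^2/L^2)\le2,\qquad E\|X\|_{\rm op}^{16}\le CN^8. \tag{A.9}$$

Fix $\theta\in\Theta$. We verify Lemma A.6 in each case.

*Case 1.* Let $\tilde g$ and $\tilde\gamma$ be the values at $\theta$. With $e=X(\zeta-\theta)$, put

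$$\Lambda=\exp\{\xi'e/\sigma-e'e/(2\sigma^2)\}.$$

Translation of the normal distribution gives (a). By (A.9), $E|\Lambda|^2=E\exp(\|e\|^2/\sigma^2)\le2$ for $s=\sigma/L$. The other bounds follow from (A.9) and the boundedness of $G$ and $\Gamma$.

*Case 2.* Take $\Lambda=1$, and evaluate $G$ and $\Gamma$ at $X\zeta$. For sufficiently small $s$, the growth condition and (A.9) bound their sixteenth moments. The Cauchy–Schwarz inequality gives (b).

*Case 3.* Write $\theta=(W_0,a_0)$ and $\zeta=(W,a)$. For small $s$, the matrix $WW_0'$ has a bounded inverse. Put

$$V=I_p-W_0'(WW_0')^{-1}(W-W_0),\qquad e=(V-I_p)x.$$

Then $WV=W_0$ and $\|V-I_p\|_{\rm op}\le1/2$. Since $V-I_p$ has rank at most $r$, $\det V$ is bounded. Define

$$\Lambda=\det V\,\exp\{-\epsilon'e/\sigma-e'e/(2\sigma^2)\}.$$

Let $\tilde g$ and $\tilde\gamma$ be (3.1), evaluated at $\zeta$ with $x$ replaced by $Vx$. They are holomorphic because $WVx=W_0x$ does not depend on $\zeta$. A linear change of variables, conditionally on $(x_0,z)$, gives (a).

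The exponent of $\Lambda$ has modulus at most

$$C\{\|W_0\epsilon\|\,\|(W-W_0)x\|+\|(W-W_0)x\|^2\}.$$

By (A.9) and the normality of $\epsilon$, $E|\Lambda|^2$ is bounded for sufficiently small $s$. Polynomial growth and $\|V\|_{\rm op}\le2$ give the remaining bounds. □

**Proof of Corollary 3.1.** (i) Couple the given learner with its version from Case 1, using the same observations. If $e_m$ is the difference of their iterates, their next values of $G$ differ by at most $L(\|Xe_m\|+\sigma\|\xi\|)$. Expanding the square and using (A.9), we obtain

$$E\|e_{m+1}\|^2\le(1+C/N)E\|e_m\|^2+C\sigma^2/N,$$

where $C$ depends only on $L$. Hence $E\|e_N\|^2\le C\sigma^2$, and the two risks differ by at most $C\sigma$. Choose $\sigma$ to make this at most $\varepsilon/2$. Then apply Theorem 2.2 to the noisy learner, with $\delta$ sufficiently small.

(ii) We may assume $\varepsilon<1$. With $\xi\sim N(0,1)$, take

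$$\gamma(y|\theta)=\psi(x'\theta+\varepsilon\xi,z)+\tfrac\lambda2\theta'\theta,\qquad
g=-T\nabla\gamma,\qquad \theta_0=0.$$

The gradient exists almost surely. The function $\rho$ is within $\varepsilon$ of the original objective and is $\lambda$-strongly convex. Its minimizer $\theta^\circ$ satisfies $\|\theta^\circ\|\le C$. Here and below, $C$ depends only on $L$ and $\lambda$.

For $T\ge1$, put $N=\lceil T^2p\rceil$, $\eta=T/N$ and $D_m=\|\theta_m-\theta^\circ\|^2$. For large $p$, strong convexity gives

$$E[D_{m+1}\mid\theta_m]\le(1-2\lambda\eta)D_m+C\eta^2(p+D_m)\le(1-\lambda\eta)D_m+C\eta^2p.$$

Therefore $ED_N\le C(e^{-\lambda T}+1/T)$. Since $\rho(\theta_N)-\min\rho\le C(\sqrt{D_N}+D_N)$, we can fix $T$ so that this difference exceeds $\varepsilon$ with probability at most $\varepsilon$.

The process $D_m+C\eta^2p(N-m)$ is a nonnegative supermartingale with bounded initial value. With probability at least $1-\varepsilon$, the run therefore stays in a ball $\Theta$ of radius $C/\sqrt\varepsilon$.

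On this ball, apply Lemma A.6 with the translation from Case 1, evaluating the penalty and its gradient at $\zeta$. It gives (A1) and (A2), with $K$ depending only on $L,\lambda,\varepsilon$. Let the target run continue the pilot run. For sufficiently small $\delta$ and large $p$, Theorem 2.2 and Markov's inequality give total error at most $3\varepsilon$ with probability at least $1-3\varepsilon$. Replacing $\varepsilon$ by $\varepsilon/3$ completes the proof. □
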